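# Sharp Oracle-Error Thresholds for Inexact Zeroth-Order Nonsmooth and Nonconvex Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how inexact function evaluations may be when minimizing a Lipschitz stochastic function plus a closed convex one on $\mathbb R^n$. For arbitrary bounded errors, Pougkakiotis and Kalogerias reach $\epsilon$-stationarity of a $\mu$-smoothed surrogate with $O(n^{3/2}\mu^{-1}\epsilon^{-4})$ evaluations, provided that the domain has diameter $D$ and the errors are $O(\mu\epsilon^2/(nD))$. For the same criterion, we need $O(n^{3/2}\mu^{-1}\epsilon^{-3})$ evaluations, allow unbounded domains, and tolerate errors of order $\mu\epsilon/\sqrt n$. No algorithm tolerates more.

Our main results show that this barrier can be crossed for Goldstein stationarity of the original problem. Errors of size $\kappa\mu\epsilon/\sqrt n$, with $\kappa\le\sqrt n$, cost only a factor $e^{O(\kappa^2)}$ over the best known exact-oracle complexity $O(n\mu^{-1}\epsilon^{-3})$. For every budget $N$ above a fixed polynomial, the largest tolerable error is $\Theta(\mu\epsilon\min\{\sqrt{\log N/n},1\})$. If the convex term must be differentiated at the returned point itself, the $1$ becomes $n^{-1/2}+\epsilon/G$, where $G$ is the Lipschitz constant. A Langevin method attains this last threshold with running time, and not only oracle count, bounded by $N$.

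## 1. Introduction

Let $\xi$ be a random vector with values in $\Xi$, defined on a complete probability space. We study the problem
$$\min_{x\in\mathbb R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\mathbb E\{F(x,\xi)\},\tag{P}$$
when $F$ can be evaluated only up to an error of magnitude $\tilde\delta$. The following assumption is in force throughout.

**Assumption A.**

- **(A1)** $F$ is Borel measurable, $f$ is finite, and $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\mathbb E\{L^2(\xi)\}\le G^2$.
- **(A2)** Independent samples of $\xi$ are available.
- **(A3)** $r$ is proper, closed, convex and proximable, and $\phi^*\triangleq\inf\phi>-\infty$.

### 1.1. Prior work and core contributions

Finite-time guarantees for Lipschitz nonconvex problems are usually stated through the Goldstein subdifferential [2, 3]. With exact stochastic function values, Lin, Zheng and Jordan [4] obtained the complexity $O(n^{3/2}\mu^{-1}\epsilon^{-4})$, where $\mu$ is the Goldstein radius. Variance reduction lowers this to $O(n^{3/2}\mu^{-1}\epsilon^{-3})$, also for composite problems [5, 6]. Kornowski and Shamir [8] reached $O(n\mu^{-1}\epsilon^{-3})$ using the online-to-nonconvex conversion of [7]. Li, Tsuchiya and Yamanishi [9] recently extended that rate to (P); see also [10] for constraints. A matching lower bound, in a range of parameters, is given in [11].

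Inexact evaluations in (P) were treated by Pougkakiotis and Kalogerias [1, Theorem 4.1], whose criterion is the gradient of the Moreau envelope of a smoothed surrogate. They obtain the complexity $O(n^{3/2}\mu^{-1}\epsilon^{-4})$ under either of two conditions. Condition (B1) asks that the mean error not depend on $x$. Condition (B2) allows arbitrary errors but asks for a domain of diameter $D$, and then the bound requires $\tilde\delta=O(\mu\epsilon^2/(nD))$.

Limits on tolerable errors have been studied in other settings. For convex problems, the $\sqrt n\tilde\delta/\mu$ bias of smoothed gradients and lower bounds based on a hidden direction are well known [12, 13, 14]. The finite-budget bounds of [15] match up to a logarithmic factor in certain regimes. The closest nonconvex work is that of Jin, Liu, Ge and Jordan [16], on second-order stationarity of smooth functions. It finds the tolerance for unlimited budgets and, up to logarithms, for polynomial budgets.

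We find the tolerance for (P) without logarithmic gaps, for every budget $N$ above a fixed polynomial, and without (B1) or (B2). It differs among the three criteria defined in Section 3.

| Criterion | Largest tolerable $\tilde\delta$, up to absolute constants | Method |
|---|---|---|
| Surrogate Moreau envelope, $\mathcal M$ (as in [1]) | $\mu\epsilon/\sqrt n$ | Theorem 4.1 |
| Near Goldstein, $\mathcal N$ | $\mu\epsilon\min\{\sqrt{\log N/n},\ 1\}$ | Theorem 4.2 |
| Pointwise Goldstein, $\mathcal R$ | $\mu\epsilon\min\{\sqrt{\log N/n},\ n^{-1/2}+\epsilon/G\}$ | Theorem 4.3 |

Theorem 4.1 improves [1, Theorem 4.1] in its own criterion. It combines the known bias estimate with recursive variance reduction [17, 18, 5]. The other two rows need different methods, because beyond $\mu\epsilon/\sqrt n$ the bias of the smoothed gradient can exceed $\epsilon$.

Theorem 4.2 compares finite displacements rather than derivatives. It builds on the conversion of [7], with the regularizer placed in the losses as in [9]. Our losses are nonconvex, and we estimate all their values from a single pair of evaluations.

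Theorem 4.3 runs Langevin dynamics on replicas tied to a common centre, a construction from the local entropy literature [22, 23]. Langevin dynamics were used against smaller perturbations in [27]. Our main step shows that the mean displacement of the replicas gives an approximate Goldstein subgradient, even when the bias of the gradients driving them is much larger than $\epsilon$.

To our knowledge, these two theorems and the thresholds they attain are new. The matching lower bounds are in Theorem 4.4.

### 1.2. Related applications

In two-stage and minimax problems, $F(x,\xi)$ is the optimal value of an inner problem, and the oracle error is the optimality gap left by a solver. A stopping rule can bound this gap, but it does not make its mean independent of $x$. The thresholds above therefore say how accurately the inner problems need to be solved.

Sections 2 and 3 contain background and the termination criteria. Section 4 gives the methods, their analysis and the lower bounds. Section 5 returns to the applications, and Section 6 concludes.

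### 1.3. Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The vectors $U$ and $W$ are uniform on the closed unit ball $\overline{\mathbb B}_1(0)$ and on the unit sphere, respectively, and $c_n$ is the volume of that ball. We write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$, and $\mathbb E_{[t]}$ for expectation given the history before round $t$. The support function of a set $\mathcal C$ is $\iota^*_{\mathcal C}(v)=\sup_{g\in\mathcal C}\langle g,v\rangle$. The Moreau envelope is $e_\lambda\psi(x)=\inf_y\{\psi(y)+\|y-x\|^2/(2\lambda)\}$, with minimizer $\mathbf{prox}_{\lambda\psi}(x)$. All selections are taken measurable.

We fix $\mu>0$, $\epsilon\in(0,G]$, $x_0\in\operatorname{dom}r$, and a known number
$$\Phi\ge\phi(x_0)-\phi^*+2\mu G.$$

## 2. Preliminaries

### 2.1. Clarke and Goldstein subdifferentials

Let $\psi$ be $L$-Lipschitz, with Clarke subdifferential $\bar\partial\psi$. Its Goldstein subdifferential [2] is
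$$\bar\partial_\nu\psi(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\nu}\bar\partial\psi(y).$$
This is a nonempty compact convex subset of $\overline{\mathbb B}_L(0)$. By definition, $\bar\partial_\nu\psi(y)\subseteq\bar\partial_{\nu+\|y-x\|}\psi(x)$.

### 2.2. Uniform randomized smoothing

For a locally bounded Borel function $\psi$ and $\nu>0$, put
$$\psi_\nu(x)=\mathbb E\{\psi(x+\nu U)\},\qquad \mathcal D_\nu\psi(x)=\frac n\nu\,\mathbb E\{\psi(x+\nu W)W\}.$$

**Lemma 2.1.**

1. The symmetric difference of the unit balls centred at $v$ and $v'$ has volume at most $c_n\sqrt n\|v-v'\|$.
2. If $\psi$ takes values in an interval of length $2a$, then $\|\mathcal D_\nu\psi\|\le\sqrt n\,a/\nu$, and $\psi_\nu$ is $(\sqrt n\,a/\nu)$-Lipschitz.
3. If $\psi$ is $L$-Lipschitz, then so is $\psi_\nu$, and $|\psi_\nu-\psi|\le\nu L$. Moreover, $\nabla\psi_\nu(x)=\mathcal D_\nu\psi(x)\in\bar\partial_\nu\psi(x)$, and $\nabla\psi_\nu$ is $(\sqrt nL/\nu)$-Lipschitz.
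4. If $\psi$ is $L$-Lipschitz, then $\|\psi(W)-\mathbb E\psi(W)\|_{L^4}\le CL/\sqrt n$. Both $\mathbb E e^{\langle v,W\rangle}$ and $\mathbb Ee^{\langle v,U\rangle}$ are at most $e^{\|v\|^2/(2n)}$.

*Proof.* For a unit vector $u$ we have $\mathbb E|\langle u,W\rangle|\le n^{-1/2}$. Integrating along lines parallel to $v-v'$ bounds the volume in part 1 by $2c_{n-1}\|v-v'\|$, and $2c_{n-1}=nc_n\mathbb E|W_1|$.

For part 2, subtract a constant so that $|\psi|\le a$. Then $\langle u,\mathcal D_\nu\psi\rangle\le(na/\nu)\mathbb E|\langle u,W\rangle|$, and the Lipschitz bound follows from part 1.

Part 3 is standard [4]. Its last constant follows by applying part 2 to $\psi(\cdot+v)-\psi$. Part 4 is concentration of measure on the sphere [26]; for $U$, condition on $\|U\|$. ∎

Thus $\phi_\mu\triangleq f_\mu+r$ is $\rho$-weakly convex, where $\rho\triangleq G\sqrt n/\mu$. In this notation only $f$ is smoothed.

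### 2.3. Inexact noisy oracle

**Definition 2.1** ([1]). An oracle call at $(x,\xi)$ returns $\tilde F(x,\xi)=F(x,\xi)+\delta(x,\xi)$, where $\delta$ is Borel measurable and $|\delta|\le\tilde\delta$.

Let $\bar\delta(x)=\mathbb E\{\delta(x,\xi)\}$ and $\tilde f=f+\bar\delta$. Fix a known $b\in[0,\tilde\delta]$ with $\sup\bar\delta-\inf\bar\delta\le2b$, and put
$$S\triangleq\frac{\sqrt n\,\tilde\delta}{\mu},\qquad\kappa\triangleq\frac{\sqrt n\,b}{\mu\epsilon}.$$

**Remark 2.1.** The choice $b=\tilde\delta$ is always valid, so this adds no assumption. Condition (B1) of [1] is the case $b=0$.

The usual two-point estimator is
$$\mathcal G_\nu(x)=\frac n{2\nu}\big(\tilde F(x+\nu W,\xi)-\tilde F(x-\nu W,\xi)\big)W.$$
By symmetry, and by Lemma 2.1(4) applied for fixed $\xi$,
$$\mathbb E\,\mathcal G_\nu(x)=\mathcal D_\nu\tilde f(x),\qquad\mathbb E\|\mathcal G_\nu(x)\|^2\le Cn\big(G+\sqrt n\tilde\delta/\nu\big)^2.\tag{2.1}$$

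## 3. Termination criteria

**Definition 3.1.** The *surrogate Moreau envelope*, *pointwise Goldstein* and *near Goldstein* residuals are, respectively,
$$\mathcal M(x)=\|\nabla e_{1/(2\rho)}\phi_\mu(x)\|,\qquad\mathcal R(x)=\operatorname{dist}\big(0,\bar\partial_\mu f(x)+\partial r(x)\big),$$
$$\mathcal N(x)=\inf_{\|y-x\|\le\mu}\operatorname{dist}\big(0,\bar\partial_\mu f(x)+\partial r(y)\big).$$

Clearly $\mathcal N\le\mathcal R$, and for $r=0$ both are the usual Goldstein residual. The bound $\mathcal R(x)\le\epsilon$ implies the proximal Goldstein condition of [6, 9] for every step size.

Let $\hat x=\mathbf{prox}_{\phi_\mu/(2\rho)}(x)$. Then $2\rho(x-\hat x)\in\partial\phi_\mu(\hat x)$, and this vector has norm $\mathcal M(x)$. Hence $\mathcal M(x)\le\epsilon$ implies near Goldstein $\epsilon$-stationarity at radius $2\mu$. Also, for $v\in\partial\phi_\mu(x)$, weak convexity gives $\langle v-2\rho(x-\hat x),x-\hat x\rangle\ge-\rho\|x-\hat x\|^2$, so $\|v\|\ge\rho\|x-\hat x\|$. Together with Lemma 2.1(3), this yields
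$$\max\{\mathcal M(x)/2,\ \mathcal R(x)\}\le\operatorname{dist}(0,\partial\phi_\mu(x)).\tag{3.1}$$

We will also use the Lipschitz envelope
$$\hat r(x)=\min_y\{r(y)+2G\|y-x\|\}.$$
Since $r(y)\ge\phi^*-f(x)-G\|y-x\|$, a minimizer $\Pi(x)$ exists. The function $\hat r\le r$ is finite, convex and $2G$-Lipschitz. Hence $\hat r(\Pi(x))\ge\hat r(x)-2G\|\Pi(x)-x\|=r(\Pi(x))$. It follows that, for every $\nu>0$,
$$\hat r(\Pi(x))=r(\Pi(x)),\qquad\phi_\nu(\Pi(x))\le f_\nu(x)+\hat r(x).\tag{3.2}$$

The next lemma adapts the local gap argument of [9], with a support function in place of a fixed subgradient.

**Lemma 3.1.** Let $\hat r(z)=r(z)$, $\nu=\mu/2$ and $\mathcal C=\bar\partial_\mu f(z)$. Then $\mathcal N(z)\le3\Gamma(z)$, where
$$\Gamma(z)\triangleq\frac1\nu\max_{\|v\|\le\nu}\{\hat r(z)-\hat r(z+v)-\iota^*_{\mathcal C}(v)\}.$$

*Proof.* Wherever $\hat r(y)=r(y)$, we have $\emptyset\ne\partial\hat r(y)\subseteq\partial r(y)$. In particular $\mathcal N(z)\le3G$, so we may assume $\Gamma(z)<G$.

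Let $v$ be a maximizer and put $y=z+v$. There are $g\in\partial\iota^*_{\mathcal C}(v)\subseteq\mathcal C$ and $s\in\partial\hat r(y)$ such that $-(g+s)$ is normal to $\overline{\mathbb B}_\nu(0)$ at $v$. By convexity,
$$\nu\Gamma(z)\ge-\langle g+s,v\rangle=\nu\|g+s\|.$$
Thus $\|s\|<2G$. Since
$$\hat r(y)-2G\|\Pi(y)-y\|=\hat r(\Pi(y))\ge\hat r(y)-\|s\|\,\|\Pi(y)-y\|,$$
we get $\Pi(y)=y$. Therefore $s\in\partial r(y)$, and $\mathcal N(z)\le\|g+s\|\le\Gamma(z)$. ∎

## 4. Inexact zeroth-order methods for (P)

We first state the three methods. All samples are fresh and independent. As in [1], each $\xi$ is used in exactly two oracle calls.

> **Algorithm Z-iVR.** For $t=0,\dots,T$:
>
> 1. If $t=0$ or $q$ divides $t-1$, let $g_t$ be the average of $B_0$ copies of $\mathcal G_\mu(x_t)$.
> 2. Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $B$ copies of $\frac n\mu\big(\tilde F(x_t+\mu W,\xi)-\tilde F(x_{t-1}+\mu W,\xi)\big)W$.
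> 3. Set $x_{t+1}=\mathbf{prox}_{r/\rho}(x_t-g_t/\rho)$.
>
> Return $x_{\rm out}=x_{t^*+1}$, with $t^*$ uniform on $\{1,\dots,T\}$.

For the second method, let $Y$ have density $(Zc_n)^{-1}e^{-n(\|y\|^2-1)_+}$, where $Z$ is the normalizing constant. The likelihood ratio of $v+U$ with respect to $Y$ is
$$\omega_v(y)=Z\,e^{n(\|y\|^2-1)_+}\,\mathbf 1\{\|y-v\|\le1\}.$$
Put $\nu=\mu/2$, and let $\mathcal V\subset\overline{\mathbb B}_1(0)$ be a finite $(\epsilon/G)$-net of the unit ball.

> **Algorithm Z-iJump.** Set $z_0=\Pi(x_0)$. For $k=0,\dots,K-1$:
>
> 1. Restart the learner of Lemma 4.2 on $\mathcal V$, with horizon $T=MB$. Set $y_0=z_k$.
> 2. For $j=1,\dots,M$, play $B$ rounds. In round $t$, receive a distribution $p_t$ on $\mathcal V$, sample $(\xi,Y,U)$, and give the learner the loss
> $$\ell_t(v)=M\big(\tilde F(y_{j-1}+\nu Y,\xi)-\tilde F(y_{j-1}+\nu U,\xi)\big)\omega_{v/M}(Y)+\hat r(z_k+\nu v)-\hat r(z_k).$$
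> After these rounds, draw $v_j$ from the average of the $B$ distributions, and set $y_j=y_{j-1}+\nu v_j/M$.
> 3. Set $z_{k+1}=\Pi(y_M)$.
>
> Return $x_{\rm out}=z_{k^*}$, with $k^*$ uniform on $\{0,\dots,K-1\}$.

The third method is stated in units where $\mu=G=1$, which is achieved by rescaling $x$ and $\phi$. Put
$$\sigma=\frac1{40\sqrt n},\qquad\beta=\frac b{\sigma^2\epsilon^2},\qquad m=\Big\lceil\frac{n^2}{\epsilon^2}\Big\rceil.$$
Let $h=\bar f+\zeta$, where $\bar f=(f_{1/8})_{1/8}$ and $\zeta=((\bar\delta-\inf\bar\delta)_{1/8})_{1/8}$. Then $0\le\zeta\le2b$. By Lemma 2.1, $\mathcal G_{1/8}(y+U/8)$ is unbiased for $\nabla h(y)$, and $\nabla h$ is $Cn$-Lipschitz when $b\le1$. Define
$$J(x,w)=h(x+\sigma w)+e_{1/4}r(x)+\epsilon\sqrt{1+\|x-x_0\|^2},$$
$$V(x,w_1,\dots,w_m)=\sum_{i=1}^m\Big(\beta J(x,w_i)+\tfrac12\|w_i\|^2\Big).$$
Let $\widehat{\nabla V}$ be obtained from $\nabla V$ by replacing each $\nabla h(x+\sigma w_i)$ with an average of $B$ such estimates.

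> **Algorithm Z-iLang.**
>
> 1. Draw $X=(x,w_1,\dots,w_m)$ with independent Gaussian blocks: $x$ has mean $x_0$ and covariance $I_n/n$, and the $w_i$ are standard.
> 2. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$. Take $t^*$ steps $X\leftarrow X-\eta\widehat{\nabla V}(X)+\sqrt{2\eta}\,\gamma$, with $\gamma$ standard Gaussian. Take one more step, with a step size uniform on $(0,\eta)$.
> 3. Let $x^+=\mathbf{prox}_{r/4}(x)$. Return $x_{\rm out}=x^+$ if $\|x^+-x\|\le1/2$, and $x_{\rm out}=\mathbf{prox}_{\Phi r}(x_0)$ otherwise.

### 4.1. Technical results

We begin by showing that two evaluations estimate the effect of all short displacements at once.

**Lemma 4.1.** Let $\Delta=\tilde F(x+\nu Y,\xi)-\tilde F(x+\nu U,\xi)$ and $\|v\|,\|v'\|\le a$. Then
$$\mathbb E\{\Delta\,\omega_v(Y)\}=\tilde f_\nu(x+\nu v)-\tilde f_\nu(x),$$
$$\big\|\Delta\,(\omega_v(Y)-\omega_{v'}(Y))\big\|_{L^2}\le C\Big(\frac{\nu G}{\sqrt n}+\tilde\delta\Big)e^{10na^2}\big(\sqrt n\|v-v'\|\big)^{1/8}.$$

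*Proof.* The identity follows from the definition of $\omega_v$, independence, and $\mathbb E\omega_v(Y)=1$.

For $s\ge0$ we have $n(1+s)^{n-1}e^{-n((1+s)^2-1)}\le ne^{-ns}$. Polar coordinates therefore give $1\le Z\le2$ and $\mathbb P(|\|Y\|-1|>s)\le2e^{-ns}$. The same tail bound holds for $U$. So $Y$ and $U$ are each within $C/n$, in $L^4$, of a uniform point on the sphere. By Lemma 2.1(4), conditionally on $\xi$,
$$\|\Delta\|_{L^4}\le C\nu L(\xi)/\sqrt n+2\tilde\delta.\tag{4.1}$$

Next, $(\|v+U\|^2-1)_+\le2\langle v,U\rangle_++a^2$. Hence
$$\mathbb E\,\omega_v(Y)^7=\mathbb E\,\omega_v(v+U)^6\le2^6e^{6na^2}\big(1+\mathbb Ee^{12n\langle v,U\rangle}\big)\le2^7e^{78na^2}.$$
Put $Q=\omega_v(Y)-\omega_{v'}(Y)$. Lemma 2.1(1) gives $\mathbb E|Q|\le\sqrt n\|v-v'\|$. Since $\mathbb EQ^4\le(\mathbb E|Q|\;\mathbb E|Q|^7)^{1/2}$,
$$\|Q\|_{L^4}\le Ce^{10na^2}(\sqrt n\|v-v'\|)^{1/8}.$$
Combine this with (4.1) by Hölder's inequality for fixed $\xi$. Then square and average over $\xi$. ∎

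The learner is a chained exponential weights method [19, 20]. Its update is modified in the spirit of [21], so that second moments suffice. We write $\langle p,\ell\rangle=\sum_vp(v)\ell(v)$.

**Lemma 4.2.** Suppose that random losses $\ell_1,\dots,\ell_T$ on $\mathcal V$ satisfy
$$\mathbb E_{[t]}(\ell_t(v)-\ell_t(v'))^2\le A^2\|v-v'\|^{1/4}$$
for a known $A$. There is a rule choosing $p_t$ from past losses such that, for every fixed $v^*\in\mathcal V$,
$$\mathbb E\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(v^*)\big)\le CA\sqrt{nT}.$$

*Proof.* By the volumetric covering bound, a bounded subset of $\mathbb R^n$ splits into at most $9^n$ parts of at most half its diameter. Splitting repeatedly gives a finite tree of cells, with root $\mathcal V$ and singleton leaves. Cells at depth $j$ have diameter at most $2^{1-j}$. Put $A_j=2^{(1-j)/8}A$ and $\eta_j=\sqrt{n/T}/A_j$.

Each cell $Q$ keeps a distribution $p_t^Q$ on $Q$, and $p_t$ is that of the root. A leaf uses its point mass. A cell $Q$ at depth $j$, with children $Q_i$, uses
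$$p_t^Q=\frac{\sum_i\lambda_{t,i}\,p_t^{Q_i}}{\sum_i\lambda_{t,i}},\qquad\lambda_{1,i}=1,\qquad\lambda_{t+1,i}=\lambda_{t,i}\big(1+\eta_jX_{t,i}+\eta_j^2X_{t,i}^2\big),$$
where $X_{t,i}=\langle p_t^Q-p_t^{Q_i},\ell_t\rangle$. The weights stay positive, and $\sum_i\lambda_{t,i}X_{t,i}=0$. By Jensen's inequality, $\mathbb E_{[t]}X_{t,i}^2\le A_j^2$. Therefore
$$\mathbb E\sum_i\lambda_{T+1,i}\le9^n(1+\eta_j^2A_j^2)^T.$$

For real $s$ we have $(1+s+s^2)(1-s+s^2)\ge1$, so $\log(1+s+s^2)\ge s-s^2$. Applying this to $\log\lambda_{T+1,i}$ and using Jensen's inequality again,
$$\mathbb E\sum_tX_{t,i}\le\frac{n\log9}{\eta_j}+2\eta_jTA_j^2\le5A_j\sqrt{nT}.$$
Sum along the branch from the root to $\{v^*\}$. The left sides telescope, and $\sum_jA_j\le CA$. ∎

For Z-iLang we use the following known result.

**Lemma 4.3** ([25, Theorem 7 of the arXiv version], with convexity of Fisher information). Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, with $\nabla V$ being $L_V$-Lipschitz. Suppose that $\widehat{\nabla V}$ is unbiased, with mean squared error at most $\varsigma^2$, and that $\eta<1/(14L_V)$. Started from a law $p_0$, step 2 of Z-iLang produces a law $p$ with
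$$\mathcal I(p)\triangleq\mathbb E_p\|\nabla\log p+\nabla V\|^2\le\frac{2\,\mathrm{KL}(p_0\|\pi)}{T\eta}+16L_V^2d\eta+8\varsigma^2.$$

In [25] the target potential is $C^2$, and the mean of the estimator may be any Lipschitz gradient uniformly close to its gradient. Taking mollifications of $V$ as targets and passing to the limit gives the form above.

The next lemma is the main step. It extracts stationarity from a Fisher information bound, without any mixing. The error $\zeta$ enters through its range rather than its gradient, as in Holley–Stroock perturbation arguments [24].

**Lemma 4.4.** Let $\mu=G=1$ and $\sigma\epsilon<b\le\epsilon^2/40$. Let $(x,w_1,\dots,w_m)$ have a law $p$ with finite second moments that is invariant under permutations of the $w_i$. If $\mathcal I(p)\le\epsilon^2e^{-4\beta b}$, then
$$\mathbb E\operatorname{dist}\big(-\nabla e_{1/4}r(x),\ \bar\partial_{1/2}f(x)\big)\le C\epsilon.$$

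*Proof.* Put $\theta=b/(\sigma\epsilon)$ and $\Lambda=e^{2\beta b}=e^{2\theta^2}$. The hypotheses give
$$n^{-1/2}\le\epsilon\le1,\qquad1\le\beta\sigma=\theta/\epsilon\le\sqrt n,\qquad1\le e^{\beta\zeta}\le\Lambda\le e^{2n}.$$
Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\{\langle\nabla V,\Psi\rangle-\operatorname{div}\Psi\}\le\big(\mathcal I(p)\,\mathbb E\|\Psi\|^2\big)^{1/2}.\tag{4.2}$$
By a cutoff argument, this holds for any field $\Psi\in L^2(p)$ that has components in one block of variables, is locally Lipschitz in that block, and has integrable divergence. Only measurability is needed in the other blocks.

Write $w=w_1$ and $y=x+\sigma w$, so that $\nabla_wV=w+\beta\sigma\nabla\bar f(y)+\beta\sigma\nabla\zeta(y)$. Take $\Psi=e^{\beta\zeta(y)}\Psi_0$ in the block $w$. The terms containing $\nabla\zeta$ cancel, leaving
$$\mathbb E\{e^{\beta\zeta(y)}\mathcal A\Psi_0\}\le\epsilon\sup\|\Psi_0\|,\qquad\mathcal A\Psi_0\triangleq\langle w+\beta\sigma\nabla\bar f(y),\Psi_0\rangle-\operatorname{div}_w\Psi_0.\tag{4.3}$$

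**Step 1: the replicas stay near the centre.** Let $R=10\sqrt n$, $s=\|w\|$ and $\Psi_0=\chi(s)w$. Here $\chi(s)=e^{(s^2-R^2)/8}$ for $s\le R$, and $\chi(s)=R/s$ for $s>R$. Then $\|\Psi_0\|\le R$ and $s\chi'\le s^2\chi/4$. Since $\beta\sigma s\le n+s^2/4$,
$$\mathcal A\Psi_0\ge\chi(s)\,(s^2/2-2n).$$
The right side is at least $48n$ when $s>R$. It is negative only when $s^2<4n$, and there it is at least $-2ne^{-12n}$. So (4.3) gives
$$\mathbb E\{e^{\beta\zeta(y)}\mathbf 1_{\|w\|>R}\}\le\frac{10\sqrt n\,\epsilon+2ne^{-10n}}{48n}\le\epsilon.\tag{4.4}$$

**Step 2: their mean displacement gives a subgradient.** Let $\mathcal C=\bar\partial_{1/2}f(x)$ and $g=-\mathbb E\{w\mid x\}/(\beta\sigma)$. Let $u=u(x)$ be the unit vector pointing to $g$ from its projection on $\mathcal C$, with $u=0$ if $g\in\mathcal C$. Put $t=\langle u,w\rangle+\beta\sigma\iota^*_{\mathcal C}(u)$. Then
$$\mathbb E\{-t\mid x\}=\beta\sigma\operatorname{dist}(g,\mathcal C).$$
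Take $\Psi_0=-\psi(t)u$, where $\psi$ is the Lipschitz function
$$\psi(t)=\begin{cases}1,&t\le-2\theta,\\ e^{t^2/2}/\Lambda,&-2\theta\le t\le0,\\ 1/\Lambda,&t\ge0.\end{cases}$$
If $\|w\|\le R$, then $\|y-x\|\le1/4$, and Lemma 2.1(3) gives $\nabla\bar f(y)\in\bar\partial_{1/4}f(y)\subseteq\mathcal C$. Hence, almost surely on $\{u\ne0\}$,
$$\mathcal A\Psi_0\ge\psi'(t)-t\psi(t)-2\beta\sigma\mathbf 1_{\|w\|>R}.$$
On the three intervals, $\psi'-t\psi$ equals $-t$, $0$ and $-t/\Lambda$, respectively. Using $1\le e^{\beta\zeta}\le\Lambda$, we obtain in each case
$$e^{\beta\zeta(y)}\mathcal A\Psi_0\ge-t-2\theta-2\beta\sigma e^{\beta\zeta(y)}\mathbf 1_{\|w\|>R}.$$
This also holds when $u=0$. By (4.3) and (4.4),
$$\mathbb E\operatorname{dist}(g,\mathcal C)\le\frac{\epsilon+2\theta}{\beta\sigma}+2\epsilon\le5\epsilon.\tag{4.5}$$

**Step 3: the forces on the centre balance.** Let $\bar g=\mathbb E\{\nabla h(y)\mid x\}$, so that $\mathbb E\{\nabla_wV\mid x\}=\beta\sigma(\bar g-g)$. Apply (4.2) in the block $w$, with $\Psi$ the unit vector along $\bar g-g$ (or zero). This field depends only on $x$, and we get $\mathbb E\|\bar g-g\|\le\epsilon$.

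Next apply (4.2) in the block $x$, with $\Psi=\nabla_xV$. Since $\nabla V$ is Lipschitz with constant $L_V=C\beta mn$, we get $\mathbb E\|\nabla_xV\|^2\le2nL_V+\mathcal I(p)$. Thus
$$\frac{\mathbb E\|\nabla_xV\|}{\beta m}\le\frac{Cn}{\sqrt{\beta m}}\le C\epsilon.$$
By permutation invariance, $\mathbb E\{\nabla_xV\mid x\}/(\beta m)$ is within $\epsilon$ of $\bar g+\nabla e_{1/4}r(x)$. Hence $\mathbb E\|g+\nabla e_{1/4}r(x)\|\le C\epsilon$, and (4.5) completes the proof. ∎

### 4.2. Convergence analysis

The first theorem uses the same criterion and the same initial gap as [1, Theorem 4.1].

**Theorem 4.1.** Let $\Phi_0>0$ satisfy $\Phi_0\ge e_{1/(2\rho)}\phi_\mu(x_0)-\inf\phi_\mu$; for instance, $\Phi_0=\Phi$. Run Z-iVR with
$$T=\Big\lceil\frac{\rho\Phi_0}{\epsilon^2}\Big\rceil,\quad q=\Big\lceil\frac{G+S}{\epsilon+S}\Big\rceil,\quad B_0=\Big\lceil\frac{n(G+S)^2}{\epsilon^2}\Big\rceil,\quad B=\Big\lceil32nq\Big(1+\frac S\epsilon\Big)^2\Big\rceil.$$
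Then
$$\mathbb E\{\mathcal M(x_{\rm out})^2+\mathcal R(x_{\rm out})^2\}\le C\Big(\epsilon^2+\frac{nb^2}{\mu^2}\Big),$$
and the number of oracle calls is at most
$$C\left(\frac{n^{3/2}G\Phi_0(G+S)(\epsilon+S)}{\mu\epsilon^4}+\frac{n(G+S)^2}{\epsilon^2}\right).$$

*Proof.* Let $d_t=g_t-\nabla f_\mu(x_t)$. Smoothness of $f_\mu$ and strong convexity of the proximal subproblem give, for every $y$,
$$\begin{aligned}\phi_\mu(x_{t+1})&\le\phi_\mu(y)+\rho\|y-x_t\|^2-\tfrac\rho2\|y-x_{t+1}\|^2+\langle d_t,y-x_{t+1}\rangle\\&\le\phi_\mu(y)+\rho\|y-x_t\|^2-\tfrac\rho4\|y-x_{t+1}\|^2+\|d_t\|^2/\rho.\end{aligned}$$
For $t=0$ this yields $\phi_\mu(x_1)\le e_{1/(2\rho)}\phi_\mu(x_0)+\|d_0\|^2/\rho$. For $t\ge1$, take $y=x_t$ and sum. With
$$a_1=\frac{\rho^2}T\sum_{t=1}^T\mathbb E\|x_{t+1}-x_t\|^2,\qquad a_2=\frac1T\sum_{t=1}^T\mathbb E\|d_t\|^2,$$
we obtain
$$a_1\le4\epsilon^2+4\mathbb E\|d_0\|^2+4a_2.\tag{4.6}$$

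By Lemma 2.1(2), $d_t$ is within $\kappa\epsilon$ of $g_t-\mathcal D_\mu\tilde f(x_t)$. The latter is a martingale between executions of step 1. By (2.1), it starts with second moment at most $C\epsilon^2$. Each sample in step 2 has conditional second moment at most
$$\frac{n^2}{\mu^2}\,\mathbb E_{[t]}\big(L(\xi)\|x_t-x_{t-1}\|+2\tilde\delta\big)^2\le2n\rho^2\|x_t-x_{t-1}\|^2+8nS^2.$$
In particular, all these moments are finite by induction. Each increment affects at most $q$ indices, so
$$a_2\le C(1+\kappa^2)\epsilon^2+\frac{2q}B\big(2na_1+8nS^2\big)\le C(1+\kappa^2)\epsilon^2+\frac{a_1}8.$$
Also $\mathbb E\|d_0\|^2\le C(1+\kappa^2)\epsilon^2$. With (4.6), this gives $a_1+a_2\le C(1+\kappa^2)\epsilon^2$.

Finally, $-g_t-\rho(x_{t+1}-x_t)\in\partial r(x_{t+1})$, so
$$\operatorname{dist}(0,\partial\phi_\mu(x_{t+1}))\le\|d_t\|+2\rho\|x_{t+1}-x_t\|.$$
The residual bound follows from (3.1). The method makes at most $2B_0(2+T/q)+2BT$ calls, which gives the stated count. ∎

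**Remark 4.1.** The count in [1] is of order $n^{3/2}G\Phi_0(G+S)^2/(\mu\epsilon^4)$. Our leading term is smaller by the factor $(G+S)/(\epsilon+S)$. Our second term is at most of the order of their count whenever $\rho\Phi_0\ge\epsilon^2$; otherwise $\mathcal M(x_0)\le2\epsilon$ already. For arbitrary errors with $\tilde\delta\le\mu\epsilon/\sqrt n$, we have $S\le\epsilon$, and the complexity is $O(n^{3/2}\mu^{-1}\epsilon^{-3})$.

The next theorem allows errors up to $\sqrt n$ times larger.

**Theorem 4.2.** Let $b\le\mu\epsilon$. Run Z-iJump with
$$M=\Big\lfloor\frac{\sqrt n}{\max\{1,\kappa\}}\Big\rfloor,\quad A=C_1\mu(G+S)e^{10n/M^2},\quad B=\Big\lceil\frac{nA^2}{M\mu^2\epsilon^2}\Big\rceil,\quad K=\Big\lceil\frac\Phi{\mu\epsilon}\Big\rceil,$$
where $C_1$ is a sufficiently large absolute constant. Then $\mathbb E\,\mathcal N(x_{\rm out})\le C\epsilon$, and the number of oracle calls is at most
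$$C\,\frac{n(G+S)^2\Phi}{\mu\epsilon^3}\,e^{C\kappa^2}.$$

*Proof.* Since $\kappa\le\sqrt n$, we have $1\le M\le\sqrt n$, $Mb\le\mu\epsilon$ and $n/M^2\le4\max\{1,\kappa^2\}$. Lemma 4.1 with $a=1/M$, together with the Lipschitz continuity of $\hat r$, shows that the losses satisfy the hypothesis of Lemma 4.2 with the stated $A$.

Fix $k$, condition on the history up to $z=z_k$, and define
$$H_j(v)=M\big(f_\nu(y_{j-1}+\nu v/M)-f_\nu(y_{j-1})\big)+\hat r(z+\nu v)-\hat r(z).$$
This function is determined before block $j$ begins. For every round $t$ of that block, Lemma 4.1 gives
$$|\mathbb E_{[t]}\ell_t(v)-H_j(v)|\le2Mb.\tag{4.7}$$
The point $y_M$ is the average of the points $z+\nu v_j$. Telescoping, convexity of $\hat r$ and (3.2) therefore give
$$\phi_\nu(z_{k+1})-\phi_\nu(z)\le\frac1M\sum_{j=1}^MH_j(v_j).\tag{4.8}$$

For $\|v\|\le1$, the segment from $y_{j-1}$ to $y_{j-1}+\nu v/M$ lies in $\overline{\mathbb B}_\nu(z)$. On this ball, $\nabla f_\nu$ belongs to $\mathcal C=\bar\partial_\mu f(z)$. Hence
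$$H_j(v)\le\iota^*_{\mathcal C}(\nu v)+\hat r(z+\nu v)-\hat r(z).$$
The right side does not depend on $j$, is $3\nu G$-Lipschitz in $v$, and has minimum $-\nu\Gamma(z)$ on the unit ball. So some $v^*\in\mathcal V$, depending only on $z$, satisfies $H_j(v^*)\le-\nu\Gamma(z)+3\nu\epsilon$ for every $j$.

By the choice of $v_j$, the quantity $\mathbb EH_j(v_j)$ is the average of $\mathbb E\langle p_t,H_j\rangle$ over block $j$. Combining (4.7), (4.8) and Lemma 4.2,
$$\mathbb E\phi_\nu(z_{k+1})-\phi_\nu(z)\le-\nu\Gamma(z)+3\nu\epsilon+4Mb+CA\sqrt{n/T}\le-\nu\Gamma(z)+C\mu\epsilon.$$
Take total expectations and sum over $k$. Since $\phi_\nu(z_0)-\inf\phi_\nu\le\Phi$,
$$\mathbb E\Gamma(z_{k^*})\le\frac\Phi{\nu K}+C\epsilon\le C\epsilon.$$
Lemma 3.1 now gives the residual bound. The method makes $2KMB$ calls. ∎

**Remark 4.2.** For arbitrary errors, take $b=\tilde\delta$. Then $S=\kappa\epsilon\le\kappa G$, and the count is at most
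$$CN_0\,e^{C\kappa^2},\qquad N_0\triangleq\frac{nG^2\Phi}{\mu\epsilon^3}.$$
Thus any fixed multiple of $\mu\epsilon/\sqrt n$, up to $\mu\epsilon$, costs only a constant factor over the exact-oracle rate of [8, 9]. The constant in the accuracy does not grow with this multiple. Under (B1), with $\tilde\delta\le\mu G/\sqrt n$ as in [1], the count is also $O(N_0)$.

Z-iJump stores exponentially many weights, so Theorem 4.2 bounds oracle calls only. The next theorem also bounds computation, and it does so for the stronger residual $\mathcal R$.

**Theorem 4.3.** Suppose that
$$b\le\frac{\mu\epsilon}{40}\max\Big\{\frac1{\sqrt n},\frac\epsilon G\Big\}.$$
Then a point with $\mathbb E\,\mathcal R(x_{\rm out})\le C\epsilon$ can be computed using at most
$$\operatorname{poly}\Big(n,\frac G\epsilon,\frac SG,\frac\Phi{\mu G}\Big)\,e^{C\kappa^2}$$
oracle calls, proximal steps, random draws and arithmetic operations. The method is Z-iVR if $\kappa\le1/40$, and Z-iLang otherwise.

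*Proof.* The first case is Theorem 4.1. In the second, normalize $\mu=G=1$. Then $\sigma\epsilon<b\le\epsilon^2/40$, and so $\beta\sigma\le\sqrt n$, $\beta\le40n$ and $\beta\epsilon\ge40\sqrt n$.

We first bound the initial divergence. Since $f+e_{1/4}r\ge\phi^*-1/8$,
$$J(x,w)\ge\phi^*-1-\sigma\|w\|+\epsilon\|x-x_0\|.$$
Since $e_{1/4}r(x)\le r(x_0)+2\|x-x_0\|^2$, the initial law $p_0$ satisfies $\mathbb E_{p_0}J(x,w_i)\le\phi(x_0)+C$. For a standard Gaussian $w$,
$$\mathbb Ee^{\beta\sigma\|w\|}\le\mathbb Ee^{n+\|w\|^2/4}\le e^{2n}.$$
Moreover, $\|x\|\ge\|x\|_1/\sqrt n$ gives
$$\int e^{-\beta m\epsilon\|x\|}dx\le\Big(\frac{2\sqrt n}{\beta m\epsilon}\Big)^n\le1.$$
Thus $e^{-V}$ is integrable, and
$$\mathrm{KL}(p_0\|\pi)=\mathbb E_{p_0}\{\log p_0+V\}+\log\int e^{-V}\le\frac n2\log n+C\beta m\Phi+2nm\le K_0\triangleq Cnm\Phi.$$

Let $\mathcal I_0=\epsilon^2e^{-4\beta b}$, $d=n(m+1)$ and $L_V=C\beta mn$. By (2.1), the estimator $\widehat{\nabla V}$ has mean squared error at most $\varsigma^2=C\beta^2mn(1+S)^2/B$. Choose the least $B$ with $\varsigma^2\le\mathcal I_0/24$, and set
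$$\eta=\frac{\mathcal I_0}{48L_V^2d},\qquad T=\Big\lceil\frac{6K_0}{\eta\,\mathcal I_0}\Big\rceil.$$
Lemma 4.3 gives $\mathcal I(p)\le\mathcal I_0$. The law $p$ is permutation invariant, and it has finite second moments because $\nabla V$ grows at most linearly. So Lemma 4.4 applies. The total work is $O(nmBT)$, which has the stated form because $\beta b=1600\kappa^2$.

It remains to check the output rule. Put $s=\nabla e_{1/4}r(x)=4(x-x^+)\in\partial r(x^+)$ and $\mathcal C=\bar\partial_{1/2}f(x)$.

If $\|x^+-x\|\le1/2$, then $\mathcal C\subseteq\bar\partial_1f(x^+)$. Hence $\mathcal R(x_{\rm out})\le\operatorname{dist}(-s,\mathcal C)$.

Otherwise $\|s\|>2$, so $\operatorname{dist}(-s,\mathcal C)>1$. The vector $s_0=(x_0-x_{\rm out})/\Phi$ lies in $\partial r(x_{\rm out})$, and
$$\Phi\|s_0\|^2\le r(x_0)-r(x_{\rm out})\le\Phi+\Phi\|s_0\|.$$
Thus $\|s_0\|\le2$ and $\mathcal R(x_{\rm out})\le3$.

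In both cases $\mathcal R(x_{\rm out})\le3\operatorname{dist}(-s,\mathcal C)$, and Lemma 4.4 completes the proof. ∎

### 4.3. Optimality of the error tolerances

We now consider arbitrary adaptive randomized algorithms, which know $r$ and all the parameters. An instance is *admissible* if it satisfies Assumption A, Definition 2.1 and the bound defining $\Phi$.

**Theorem 4.4.** Let $n\ge16$, $\epsilon\le G/12$ and $\Phi\ge14\mu G$. In each case below, every algorithm of the stated kind has an admissible instance on which the conclusion holds.

1. If $\tilde\delta\ge5\mu\epsilon/\sqrt n$, then $\mathbb E\,\mathcal M(x_{\rm out})>\epsilon$, whatever the number of calls.
2. If $\tilde\delta\ge80\mu\epsilon\max\{n^{-1/2},\epsilon/G\}$, then $\mathbb E\,\mathcal R(x_{\rm out})>\epsilon$, whatever the number of calls.
3. If $\tilde\delta\ge144\mu\epsilon\min\{1,\sqrt{2\log(8N)/n}\}$ and at most $N$ calls are made, then $\mathbb E\,\mathcal R(x_{\rm out})=\mathbb E\,\mathcal N(x_{\rm out})>\epsilon$.

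*Proof.* All instances have $x_0=0$ and $F(\cdot,\xi)=f$. It suffices to prove each bound on average over a random instance. In this proof, subscripts on vectors denote coordinates.

**Case 1.** Let $r=0$, and for $\vartheta$ uniform on $[0,2\pi]$ let
$$f(x)=\frac{5\mu\epsilon}{\sqrt n}\sin\Big(\frac{\sqrt n\,x_1}\mu+\vartheta\Big).$$
The oracle that always returns $0$ is admissible, so the output is independent of $\vartheta$. We have $f_\mu=f\cdot\mathbb E\cos(\sqrt nU_1)$, and this factor is at least $1-n\mathbb EU_1^2/2\ge1/2$. With $\hat x$ as in Section 3,
$$\|\nabla f_\mu(x)\|\le\|\nabla f_\mu(\hat x)\|+\rho\|x-\hat x\|=\tfrac32\mathcal M(x).$$
Hence $\mathbb E\mathcal M(x_{\rm out})\ge\frac23\cdot\frac12\cdot5\epsilon\cdot\frac2\pi>\epsilon$.

**Case 2.** Let $d=\min\{n,\lfloor G^2/(16\epsilon^2)\rfloor\}$, $\tau=4\mu/\sqrt d$ and $\psi(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Define $r(x)=G\|x\|^2/\mu$ and
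$$f^0(x)=4\epsilon\sum_{j=1}^d\psi(x_j),\qquad f^i(x)=f^0(x)+4\epsilon\,(x_i-\psi(x_i)),\quad1\le i\le d.$$
These functions are $G$-Lipschitz, and each has initial gap at most $\mu G/4$. Also $|f^i-f^0|\le16\mu\epsilon/\sqrt d\le\tilde\delta$. So the oracle may return $f^0$ for all of them, and the output has the same law in each case. Let $\mathcal R^i$ be the residual for $f^i$. We claim that, for every $x$,
$$\frac12\mathcal R^0(x)+\frac1{2d}\sum_{i=1}^d\mathcal R^i(x)\ge\frac32\epsilon.\tag{4.9}$$

Put $s=\nabla r(x)$ and $\bar s=d^{-1}\sum_{j\le d}s_j$. If $\|x\|\ge\mu$, then $\|s\|\ge2G$, and every residual is at least $G$.

Suppose that $\|x\|<\mu$. Every subgradient of $f^i$ has $i$th coordinate $4\epsilon$, so $\mathcal R^i(x)\ge4\epsilon+s_i$. On the other hand, a point of $\overline{\mathbb B}_{2\mu}(0)$ has at most $d/4$ coordinates of magnitude at least $\tau$. Thus each $g\in\bar\partial_\mu f^0(x)$ satisfies $d^{-1}\sum_{j\le d}g_j\le\epsilon$, which gives $\mathcal R^0(x)\ge-\epsilon-\bar s$. Adding these bounds proves (4.9).

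**Case 3.** We hide a direction, following the strategy of [12, 13, 16]. Let $r=0$ and $s(x)=\sqrt{1+\|x\|^2}$. For a unit vector $u$, put
$$\psi^u(x)=s(x)+\frac{\langle u,x\rangle}{s(x)}.$$
Then $\psi^u\ge0$ and $\psi^u(0)=1$. The function is $2$-Lipschitz, because $s$ and $\nabla s=x/s$ are $1$-Lipschitz. Its derivatives are
$$\nabla\psi^u=\frac{u+kx}s,\qquad k=1-\frac{\langle u,x\rangle}{s^2},$$
$$\nabla^2\psi^u=\nabla^2s-\frac{ux^\top+xu^\top+\langle u,x\rangle I_n}{s^3}+\frac{3\langle u,x\rangle xx^\top}{s^5}.$$
Hence $\|\nabla^2\psi^u\|\le1+6\|x\|/s^3\le4$. If $|\langle u,x\rangle|\le\|x\|/2$, then $k\ge3/4$ and
$$\|\nabla\psi^u(x)\|^2\ge\frac{1-k\|x\|+k^2\|x\|^2}{s^2}\ge\frac{1+k^2\|x\|^2}{2s^2}\ge\frac9{32}>\frac14.$$

Define $f^u(x)=144\mu\epsilon\,\psi^u(x/(24\mu))$ and $f^0(x)=144\mu\epsilon\,s(x/(24\mu))$. The function $f^u$ is $12\epsilon$-Lipschitz and has initial gap at most $12\mu G$. Its gradient changes by at most $\epsilon$ over distance $\mu$. Therefore
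$$|\langle u,x\rangle|\le\|x\|/2\quad\Longrightarrow\quad\mathcal N(x)>2\epsilon.\tag{4.10}$$

Let the oracle return $f^0(x)$ when $|f^u(x)-f^0(x)|\le\tilde\delta$, and $f^u(x)$ otherwise. The second alternative requires $|\langle u,x\rangle|>a\|x\|$, where $a=\tilde\delta/(144\mu\epsilon)$. For uniform $u$ and fixed $x$, this has probability zero if $a\ge1$. Otherwise its probability is at most $2e^{-na^2/2}\le1/(4N)$, by Lemma 2.1(4).

Run the algorithm against $f^0$. Its queries and output are independent of $u$. With probability at least $3/4$, this run coincides with the run on the instance $f^u$. By Chebyshev's inequality, its output violates the premise of (4.10) with probability at most $4/n\le1/4$. So $\mathcal N(x_{\rm out})>2\epsilon$ with probability at least $1/2$. ∎

For a residual $\mathcal Q$, let $\delta^*_{\mathcal Q}(N)$ be the supremum of those $\tilde\delta$ for which some algorithm with at most $N$ calls achieves $\mathbb E\mathcal Q(x_{\rm out})\le\epsilon$ on all admissible instances.

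**Corollary 4.1.** There is an absolute constant $C_0$ such that, under the hypotheses of Theorem 4.4 and for every $N\ge N_0^{C_0}$,
$$\delta^*_{\mathcal M}(N)\asymp\frac{\mu\epsilon}{\sqrt n},\qquad\delta^*_{\mathcal N}(N)\asymp\mu\epsilon\min\Big\{\sqrt{\frac{\log N}n},\,1\Big\},$$
$$\delta^*_{\mathcal R}(N)\asymp\mu\epsilon\min\Big\{\sqrt{\frac{\log N}n},\ \frac1{\sqrt n}+\frac\epsilon G\Big\}.$$
The implied constants are absolute. The thresholds for $\mathcal M$ and $\mathcal R$ are attained, up to such constants, with total work at most $N$.

*Proof.* Theorem 4.4 gives the upper bounds. For the lower bounds, let $b=\tilde\delta$ be $c$ times the claimed expression, and apply the corresponding theorem of Section 4.2 with accuracy $\epsilon/C$. For small $c$, its hypothesis on $b$ holds and the factor $e^{C\kappa^2}$ is at most $\sqrt N$. Each of $n$, $G/\epsilon$, $\Phi/(\mu G)$ and $S/G\le\sqrt n$ is at most $N_0$. So the remaining factors are at most $\sqrt N$ when $C_0$ is large enough. ∎

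## 5. Selected applications

Consider the two-stage problems of [1, Section 5], in which
$$F(x,\xi)=\min_{y\in\mathcal Y(\xi)}\widehat F(x,y,\xi),$$
or the minimax problems in which the minimum is replaced by a maximum. Condition (A1) holds if $F$ is measurable and integrable, and $\widehat F(\cdot,y,\xi)$ is $L(\xi)$-Lipschitz uniformly in $y$, with $\mathbb EL^2\le G^2$. Any measurable solver with optimality gap at most $\tilde\delta$ is then an oracle.

### 5.1. Convex inner problems

Suppose that the inner problems are convex programs, uniformly Lipschitz on uniformly bounded sets. The subgradient method implements one oracle call in $O(\tilde\delta^{-2})$ steps. Without (B1), the guarantee of [1] then uses $O(n^{7/2}D^2\mu^{-3}\epsilon^{-8})$ inner steps in total.

With $\tilde\delta=\mu\epsilon/\sqrt n$, Theorem 4.1 reaches the same criterion in $O(n^{5/2}\mu^{-3}\epsilon^{-5})$ inner steps, on a possibly unbounded domain. Theorem 4.2 reaches near Goldstein stationarity in $O(n^2\mu^{-3}\epsilon^{-5})$ inner steps.

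### 5.2. Nonconvex inner problems

Here $\tilde\delta$ may be fixed by the quality of the solver. By Corollary 4.1, more calls cannot push the worst-case surrogate residual below the order $\sqrt n\tilde\delta/\mu$. They do reduce the near Goldstein residual, to the order $(\tilde\delta/\mu)\max\{1,\sqrt{n/\log N}\}$. Both statements apply within the parameter range of the corollary.

## 6. Conclusions

We improved the rate and the error tolerance of [1, Theorem 4.1] and removed its conditions (B1) and (B2). We also determined the optimal tolerance for three stationarity criteria at all budgets above a fixed polynomial. The level $\mu\epsilon/\sqrt n$ is a true limit for the smoothed surrogate, whereas the Goldstein criteria allow accuracy of the oracle to be traded for more calls.

The constants and the polynomial in Theorem 4.3 are large, and we have not optimized them. We have not shown that the product $N_0e^{c\kappa^2}$ is itself a lower bound. It also remains open whether a computationally efficient method can match the oracle count of Theorem 4.2.
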